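# A short proof of the conditional equivalence of comprehensive and reduced $N-1$ look-ahead security-constrained optimal power flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study look-ahead security-constrained optimal power flow (LASCOPF) under single generator outages. Varawala, Dán, Hesamzadeh and Baldick state that its comprehensive and reduced formulations are equivalent under a comparability condition: in each scenario and interval of a solution, the healthy generators are all at or above, or all at or below, their base-case output. For AC power flow they also assume their Conjecture 1, by which the feasible active generation is the convex zero set of a monotone function on the whole space. We give a short, self-contained proof under the same hypotheses. It treats a ramp-limited trajectory as a circulation and merges trajectories two at a time. We also show that the AC hypothesis, as stated, forces all generators to share a bus, and that the theorem fails if the zero set is required to describe only non-negative generation.

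*Keywords:* OR in energy; Optimal power flow; Look-ahead; $N-1$ contingency criterion; Network flows

## 1. Introduction

An operator who dispatches generators over several intervals must respect their ramping limits (Han, Gooi, & Kirschen, 2001) and leave the system able to survive the loss of a component (Stott, Alsac, & Monticelli, 1987). Look-ahead security-constrained optimal power flow (LASCOPF) imposes both requirements (Chakrabarti & Baldick, 2020). If a generator can fail at any point of a horizon of $T$ intervals, the comprehensive formulation carries one re-dispatch trajectory for each failure time, and its size is quadratic in $T$.

Varawala, Hesamzadeh, Dán, & Baldick (2022) introduced a reduced formulation of linear size and gave an equivalence result for DC power flow. Varawala, Dán, Hesamzadeh, & Baldick (2023), hereafter VDHB, extended it to AC power flow. Their main result is their Theorem 4, whose DC counterpart is their Theorem 1. It says that the reduction preserves feasibility and the optimal value, given a comparability condition and, in the AC case, their Conjecture 1.

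Theirs is the only argument we know for the AC statement, and it is the one with which we compare ours. It first shows that the relevant ramping regions intersect. It then finds a common dispatch for the third interval by an intermediate value argument, and asserts that this can be repeated. The repetition needs justification, because the new dispatch need not have a feasible continuation. We avoid this difficulty by merging whole trajectories, so that one short induction step covers every interval.

The tool we use is classical. It is the linking property, by which lower and upper bounds that can be met separately can be met together. This property goes back to Mendelsohn & Dulmage (1958); see Frank & Murota (2018) for a polyhedral form. We prove the case we need by cycle decomposition (Ford & Fulkerson, 1962), much as Végh (2013, Lemma 7.4) does for generalised flows. Mukhi, Loho, & Abate (2025) use the related generalised polymatroid structure of bounded levels and increments to aggregate storage devices. Our contribution is to see that comparability turns the LASCOPF reduction into an instance of linking.

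The article is organised as follows. Section 2 recalls the formulations and contains the merging argument. Section 3 deduces the DC theorem for comparable solutions. Section 4 deduces the AC theorem for comparable solutions under Conjecture 1 as VDHB state it, on the whole space, and shows that this hypothesis places all generators at one bus. Section 5 concludes. Appendix A, on which the proofs do not depend, shows that the hypothesis cannot be relaxed to the non-negative orthant. We use no result of VDHB, and we do not treat their $N-k$ extensions.

## 2. LASCOPF under $N-1$ contingency criterion

### 2.1. Comprehensive formulation: LASCOPF$_1$

Let $\mathcal G$ be the set of generators, $\mathcal C\subseteq\mathcal G$ the set of contingencies and $T\ge2$ the horizon. The decision variables are a base-case dispatch and, for each $c\in\mathcal C$ and $1\le u<t\le T$, a dispatch for interval $t$ following the failure of $c$ in interval $u$. The objective depends on the base-case alone.

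Different contingencies interact only through the base-case. We therefore fix $c$ and, unless stated otherwise, index vectors by the healthy generators $\mathcal G\setminus\{c\}$. Inequalities, maxima and minima are taken componentwise. Let $\underline P,\overline P$ be the active generation limits and $\overline R$ the ramping limits, and write

$$\sigma(p)=\sum_g p_g,\qquad p\sim p'\iff-\overline R\le p-p'\le\overline R.$$

Let $b_t$ be the base-case active generation. The only base-case constraints we use are

$$\underline P\le b_t\le\overline P,\qquad b_t\sim b_{t-1}.\tag{1}$$

Let $x^u_t$ be the active generation in interval $t$ after a failure in interval $u$, and put $x^u_u=b_u$. Call $p\in[\underline P,\overline P]$ *admissible* in interval $t$ if, with $p_c=0$, it can be completed to a solution of the post-contingency power flow constraints. These are given in Sections 3 and 4; they involve a single interval and do not depend on $u$. LASCOPF$_1$ requires

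$$x^u_t\text{ admissible in interval }t,\qquad x^u_t\sim x^u_{t-1}\qquad(1\le u<t\le T).\tag{2}$$

**Definition 1.** A feasible solution of LASCOPF$_1$ is *comparable* if, for each $c$ and each $u<t$, either $x^u_t\ge b_t$ or $x^u_t\le b_t$. The direction may depend on $c$, $u$ and $t$.

This is the condition of VDHB. Their Theorem 4 prints both alternatives with $\ge$, whereas the sentence before it and their Theorem 1 have both directions. Definition 1 covers either version.

### 2.2. Reduced formulation: LASCOPF-r$_1$

The reduced formulation requires the post-contingency dispatch to be independent of $u$. With $x^u_t=y_t$ for all $u<t$, (2) asks for admissible $y_2,\dots,y_T$ such that

$$y_t\sim y_{t-1}\quad(3\le t\le T),\qquad y_t\sim b_{t-1}\quad(2\le t\le T).\tag{3}$$

**Observation 1.** LASCOPF-r$_1$ is a restriction of LASCOPF$_1$. Hence their optimal values agree whenever the base-case of an optimal solution of LASCOPF$_1$ extends to a feasible solution of LASCOPF-r$_1$.

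### 2.3. Merging trajectories

A *slice* is a set $\{p\in B:\sigma(p)\in I\}$, where $B$ is a box and $I\subseteq\mathbb R$ is convex. Given slices $K_t$, a *trajectory from $s$* is a sequence $p_s,\dots,p_T$ with $p_t\in K_t$ for all $t$ and $p_t\sim p_{t-1}$ for $t>s$.

**Lemma 1 (Linking).** *Let $\ell\le h$, and let $x,y$ be trajectories from $s$ in the same slices, with $y_s\ge\ell$ and $x_s\le h$. Then some trajectory $z$ from $s$ in these slices has $\ell\le z_s\le h$.*

**Proof.** Take nodes $o_t$ and $(g,t)$ for $s\le t\le T+1$, identifying every $(g,s)$ with $o_s$ and every $(g,T+1)$ with $o_{T+1}$. A sequence $p_s,\dots,p_T$ defines the following arc values, which may be negative.

| Arc | Value | Range |
|---|---|---|
| $(g,t)\to(g,t+1)$ | $p_{g,t}$ | $s\le t\le T$ |
| $o_t\to(g,t)$ | $p_{g,t}-p_{g,t-1}$ | $s<t\le T$ |
| $o_{t+1}\to o_t$ | $\sigma(p_t)$ | $s\le t\le T$ |

Given the first row, the other two are exactly the values for which inflow equals outflow at every node. Thus sequences correspond to circulations, and being a trajectory means that the value on each arc lies in a prescribed convex subset of $\mathbb R$.

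The circulation $x-y$ is a sum of flows around simple cycles, each having the sign of $x-y$ on every arc it uses. (Orient each arc so that its value is non-negative, follow positive arcs until a node repeats, subtract the least value around this cycle, and repeat.) Adding to $y$ any fraction in $[0,1]$ of each cycle gives a circulation between $y$ and $x$ on every arc, and hence a trajectory.

A simple cycle enters $o_s$ at most once, so it lowers at most one coordinate of $y_s$. For each $g$ with $y_{g,s}>h_g$, add the fraction $(y_{g,s}-h_g)/(y_{g,s}-x_{g,s})$ of every cycle that lowers $y_{g,s}$. These coordinates become $h_g$. No other coordinate is lowered, so each of the others ends between $y_{g,s}\ge\ell_g$ and $\max(x_{g,s},y_{g,s})\le h_g$. □

**Lemma 2.** *Consider a comparable solution. Suppose that, for each $t\ge2$, all $x^u_t$ with $u<t$ lie in a slice*

$$K_t=\{p\in[\underline P,\overline P]:\sigma(p)\in I_t\}.\tag{4}$$

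*Then there are $y_t\in K_t$ satisfying (3).*

**Proof.** *Step 1: choose a common side of the base-case.* Label interval 1 *up*. For $t\ge2$, give $t$ the label of $t-1$ if $b_t\in K_t$. Otherwise label $t$ *up* or *down* according as $I_t$ lies above or below $\sigma(b_t)$. Define the slice $M_t$ as $\{p\in K_t:p\ge b_t\}$ if $t$ is up, and as $\{p\in K_t:p\le b_t\}$ if $t$ is down.

We arrange, by downward induction on $u$, that $x^u_t\in M_t$ for all $t>u$. Let $t>u$ be the first interval with $x^u_t\notin M_t$. Suppose that $t$ is up; the other case is symmetric. Comparability gives $x^u_t\le b_t$, so $I_t$ does not lie above $\sigma(b_t)$. Hence $b_t\in K_t$ and $t-1$ is up. Therefore $x^u_{t-1}\ge b_{t-1}$, and

$$-\overline R\le x^u_t-x^u_{t-1}\le b_t-x^u_{t-1}\le b_t-b_{t-1}\le\overline R.$$

We may thus replace $x^u_t,\dots,x^u_T$ by $b_t,x^t_{t+1},\dots,x^t_T$, which lie in $M_t,\dots,M_T$ by induction.

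*Step 2: merge.* All trajectories now lie in the slices $M_t$. Start with $y=(x^1_2,\dots,x^1_T)$, for which $y_2\sim b_1$. Suppose that $y_t\sim b_{t-1}$ for $2\le t\le u$, where $u<T$, and set

$$\ell=\max(y_u,b_u)-\overline R,\qquad h=\min(y_u,b_u)+\overline R.$$

Since $y_u\sim b_{u-1}$ and $b_u\sim b_{u-1}$, we have $\ell\le b_{u-1}\le h$.

As $y_u\in M_u$, one of $y_u,b_u$ is their maximum and the other is their minimum. They are continued from $u+1$ by the tails of $y$ and $x^u$, respectively. The continuation of the larger starts at or above $\ell$, and that of the smaller starts at or below $h$. Lemma 1 gives a trajectory $z$ from $u+1$ with $\ell\le z_{u+1}\le h$, that is, with $z_{u+1}\sim y_u$ and $z_{u+1}\sim b_u$. Replacing the tail of $y$ by $z$ advances the induction from $u$ to $u+1$. At $u=T$ we have (3). □

The inequality $\ell\le b_{u-1}\le h$ is the observation behind Lemma 1 of VDHB. If $x^u_t\ge b_t$ throughout, one can label every interval up and skip the rest of Step 1.

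## 3. LASCOPF with DC power flow

VDHB impose no transmission line limits after a generator outage. In DC-LASCOPF$_1$, a vector $p\in[\underline P,\overline P]$ is therefore admissible in interval $t$ exactly when $\sigma(p)$ equals the total demand $D_t$.

**Theorem 1** (Theorem 1 of VDHB)**.** *If DC-LASCOPF$_1$ has a comparable solution, then DC-LASCOPF-r$_1$ has a feasible solution with the same base-case. If the comparable solution is optimal, the two optimal values are equal.*

**Proof.** For each $c$, apply Lemma 2 with $I_t=\{D_t\}$. Then use Observation 1. □

## 4. LASCOPF with AC power flow

Let $Y$ be the admittance matrix and $D_{n,t}$ the complex demand at bus $n$. In AC-LASCOPF$_1$, a vector $p$ within the generation limits is admissible if, with $p_c=0$, there are voltages $v$ and reactive generation $q$ such that, for every bus $n$,

$$\sum_{g\text{ at }n}(p_g+\jmath q_g)-D_{n,t}=v_n\sum_{n'}Y^*_{nn'}v^*_{n'},\tag{5a}$$

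$$\underline V_n\le|v_n|\le\overline V_n,\tag{5b}$$

$$q_c=0,\qquad|q_g|\le\overline Q_g\quad(g\ne c).\tag{5c}$$

The AC theorem has the following hypothesis on the instance.

**Assumption 1** (Conjecture 1 of VDHB)**.** For each $t\ge2$, given feasible reactive generation, the region $Z_t\subseteq\mathbb R^{|\mathcal G|}$ of vectors $p$ for which (5a) and (5b) can be solved is convex. It is the zero set of a function $F_t:\mathbb R^{|\mathcal G|}\to\mathbb R$ with $\partial F_t/\partial p_g\ge0$ for all $g$.

The reactive generation may be regarded as fixed or as projected out. We relate $Z_t$ to the power flow only through two facts, which hold in either case.

- (a) $Z_t$ contains every $x^u_t$ with $u<t$, extended by $p_c=0$.
- (b) Every $p\in Z_t$ satisfies (5) with some $v$ and $q$.

**Lemma 3.** *If Assumption 1 holds and some $Z_t$ is non-empty, then all generators are at the same bus.*

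**Proof.** Take $p\in Z_t$, and suppose that $g$ and $g'$ are at different buses. Put $f(a,a')=F_t(p+ae_g+a'e_{g'})$, where $e_g,e_{g'}$ are unit vectors. By (b), (5a) and (5b), the total active generation at each bus is bounded on $Z_t$. Hence, for large $\rho$, the function $f$ has no zero on the boundary of $[-\rho,\rho]^2$.

Monotonicity gives $f(-\rho,-\rho)\le0\le f(\rho,\rho)$, and $f$ is continuous in each variable. So $f$ vanishes on one of the two sides that join these corners through $(\rho,-\rho)$, a contradiction. □

**Theorem 2** (Theorem 4 of VDHB)**.** *Suppose that Assumption 1 holds. If AC-LASCOPF$_1$ has a comparable solution, then AC-LASCOPF-r$_1$ has a feasible solution with the same base-case. If the comparable solution is optimal, the two optimal values are equal.*

**Proof.** Fix $c$ and define $K_t$ by (4), with the convex set $I_t=\sigma(Z_t)$. By (a), $K_t$ contains every $x^u_t$ with $u<t$. By Lemma 3, (5) involves $p$ only through $\sigma(p)$, so (b) shows that every point of $K_t$ is admissible. Apply Lemma 2 for each $c$, and then Observation 1. □

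Lemma 3 shows that Conjecture 1 of VDHB is false as a claim about all AC networks, and restrictive as a hypothesis on one network. Since active generation is non-negative, one might instead ask only that $Z_t$ and $\{F_t=0\}$ agree for $p\ge0$, or within the generation limits. Appendix A shows that the theorem is false under either of these weaker readings.

## 5. Conclusion

We proved the $N-1$ equivalence theorems of VDHB for comparable solutions, under DC power flow and, given their Conjecture 1 on the whole space, under AC power flow. Comparability ensures that, of two trajectories to be merged, one meets the lower ramping bounds and the other meets the upper ones. A cycle decomposition then gives a trajectory that meets both.

Lemma 2 also applies to any AC network whose admissible sets have the form (4), wherever its generators are. It would be useful to find broader sufficient conditions for networks with several generator buses, and to decide whether the argument extends to the $N-k$ criterion.

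## Appendix A. A two-bus example for AC-LASCOPF$_1$

**Proposition 1.** *There is an instance of AC-LASCOPF$_1$ with the following properties.*

1. *Each $Z_t$ is convex and agrees, for $p\ge0$, with the zero set of a continuously differentiable function with non-negative partial derivatives.*
2. *Some optimal solution is comparable.*
3. *AC-LASCOPF-r$_1$ is infeasible or has a strictly larger optimal value.*

**Proof.** Take two buses with $0\le|v_n|\le1$ and

$$Y=16\begin{pmatrix}1&\jmath\\ \jmath&0\end{pmatrix}.$$

This describes a lossless line with shunt compensation at both ends and a shunt conductance at bus 1. Let the line capacity be large enough never to bind. Generator 1 is at bus 1. Generators 2, 3 and 4, and a real demand $D_t\le16$, are at bus 2. Set $T=5$, $\mathcal C=\{4\}$, $\underline P_g=0$, $\overline P_g=30$ and $\overline Q_g=0$, with ramping limits $(1,1,1,3)$. Since $q=0$, fixing $q$ and projecting it out are the same.

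Write $w=\sum_gp_g-D_t$ for the surplus and $m=D_t-p_2-p_3-p_4$ for the import at bus 2. Then (5a) reads $w=16|v_1|^2$ and $m=16\jmath v_2v_1^*$. Hence $Z_t$ is the convex set

$$m^2/16\le w\le16.\tag{6}$$

With $a_+=\max(a,0)$, define

$$F_t(p)=(w-16)_+^2-\left(m_+^2/16-w\right)_+^2.$$

This function is continuously differentiable and non-decreasing in each $p_g$. For $p\ge0$ we have $-w\le m\le16$. The upper bound shows that the two squares cannot both be positive, so $F_t=0$ exactly when $m_+^2/16\le w\le16$. This is equivalent to (6), because $m<0$ and $w\le16$ give $m^2\le w^2\le16w$. Property 1 follows.

The table gives the demand and a solution. The initial dispatch equals the base-case for $t=1$, and the scenario rows list generators 1 to 3.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| $D_t$ | 8 | 16 | 15 | 8 | 2 |
| Base-case | (20,2,0,0) | (20,2,0,3) | (19,2,0,2) | (18,1,0,0) | (17,0,0,0) |
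| $u=1$ | | (21,3,1) | (20,2,2) | (19,1,1) | (18,0,0) |
| $u=2$ | | | (19,3,1) | (18,2,0) | (17,1,0) |
| $u=3$ | | | | (18,1,0) | (17,0,0) |
| $u=4$ | | | | | (17,0,0) |

Every dispatch satisfies (6) and the generation and ramping limits, and $x^u_t\ge b_t$ throughout. Let the cost of each generator in each interval be its squared deviation from the tabulated base-case. The solution then has cost zero and is optimal, which is property 2.

Suppose that admissible $y_t$ satisfy (3) with this base-case. From $y_2\sim b_1$ we get $y_2\le(21,3,1)$. So $m\ge12$ in interval 2, and (6) gives $w\ge9$, which forces $y_2=(21,3,1)$. Hence $y_{1,3}\ge20$, while $y_3\sim b_2$ gives $y_{3,3}\le1$.

In interval 5, (6) gives $y_{1,5}+y_{2,5}\le18$. By the ramping limits, $y_{1,3}+y_{2,3}\le22$, and so $y_{2,3}\le2$. In interval 3 we therefore have $m\ge12$ and $w\le8$, contradicting (6).

Thus no reduced solution has cost zero. The reduced feasible set is compact and the cost is continuous, so property 3 follows. □

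The argument of VDHB evaluates $F_t$ only at non-negative vectors. The example therefore shows that its repetition over intervals cannot be justified by the properties it uses alone.

## References

Chakrabarti, S., & Baldick, R. (2020). Look-ahead SCOPF (LASCOPF) for tracking demand variation via auxiliary proximal message passing (APMP) algorithm. *International Journal of Electrical Power & Energy Systems, 116*, 105533.

Ford, L. R., & Fulkerson, D. R. (1962). *Flows in networks*. Princeton University Press.

Frank, A., & Murota, K. (2018). Discrete decreasing minimization, Part I: Base-polyhedra with applications in network optimization. arXiv:1808.07600.

Han, X. S., Gooi, H. B., & Kirschen, D. S. (2001). Dynamic economic dispatch: Feasible and optimal solutions. *IEEE Transactions on Power Systems, 16*(1), 22–28.

Mendelsohn, N. S., & Dulmage, A. L. (1958). Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics, 10*, 230–241.

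Mukhi, K., Loho, G., & Abate, A. (2025). Exact characterization of aggregate flexibility via generalized polymatroids. arXiv:2503.23458.

Stott, B., Alsac, O., & Monticelli, A. J. (1987). Security analysis and optimization. *Proceedings of the IEEE, 75*(12), 1623–1644.

Varawala, L., Dán, G., Hesamzadeh, M. R., & Baldick, R. (2023). A generalised approach for efficient computation of look ahead security constrained optimal power flow. *European Journal of Operational Research*. https://doi.org/10.1016/j.ejor.2023.02.018.

Varawala, L., Hesamzadeh, M. R., Dán, G., & Baldick, R. (2022). A scalable formulation for look-ahead security-constrained optimal power flow. *IEEE Transactions on Control of Network Systems, 9*(1). https://doi.org/10.1109/TCNS.2022.3140711.

Végh, L. A. (2013). A strongly polynomial algorithm for generalized flow maximization. arXiv:1307.6809.
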